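# Nearly Tight Bounds for Bandit Problems with a Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonconvex problems become convex when strategies are replaced by points of a larger convex set, from which a strategy is recovered by randomized rounding. We study such relaxations under bandit feedback. Suppose the relaxation has dimension $N$, and its rounding rule preserves expected cost, does not depend on the cost function, and has at most $\exp(b)$ outcomes. We give an algorithm whose regret against $M$ experts in $n$ trials is $\tilde O(\sqrt{Nbn\log M})$, and show that for large $n$ and $M$ this is optimal in the worst case up to logarithmic factors. Thus the dimension enters under the square root, as it does for linear costs. For convex costs in $\mathbb R^d$ we obtain the optimal regret with expert advice, $\tilde\Theta(d\sqrt{n\log M})$, again for large $n$ and $M$. We also determine the regret exponent of several nonconvex continuum-armed bandit problems, including Lipschitz costs that are convex in blocks of variables or supermodular. The algorithm is explicit, but in general it is not computationally efficient.

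## 1 Introduction

A bandit algorithm repeatedly selects a strategy and learns only the cost of that strategy. When there are too many strategies to try them all, it must rely on the structure of the cost functions. Kleinberg [15] studied two kinds of structure. For Lipschitz costs on an interval, he showed that the optimal regret in $n$ trials is about $n^{2/3}$, attained by running a finite-armed algorithm on a grid. In $d$ dimensions continuity alone leads to regret exponential in $d$, and he asked which classes of costs avoid this. He showed that smooth convex costs do, and Flaxman, Kalai, and McMahan [10] independently did so without smoothness.

These results grew into separate theories. For Lipschitz costs in $k$ variables the optimal exponent of $n$ is $(k+1)/(k+2)$ [16]. For convex costs in $d$ variables, a line of work including [7, 17, 19] has led to the upper bound $\tilde O(d^{3/2}\sqrt n)$ of Bakhtiari, Jamieson, Lattimore, and Ratliff [4]. The best lower bound is of order $d^{4/3}\sqrt n$ [21].

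Relaxation ought to connect the two theories. Any function on $K$ grid points extends to a linear function on a simplex, and a submodular function has a convex extension [3, 20]. In both cases, the value of the extension is the expected cost of a randomly rounded strategy, so one can run a convex bandit algorithm on it. This has been done for submodular costs in [11, 18, 25]. The difficulty is that the dimension $N$ of the relaxation grows as the grid is refined. A bound of $N^{3/2}\sqrt n$ gives regret $n^{4/5}$ even for Kleinberg's one-parameter problem. No improvement in convex bandit algorithms can repair this, since their regret must be at least linear in $N$.

We show that the right dependence is nevertheless $\sqrt N$. If the rounding rule preserves expected cost, is independent of the cost function, and has at most $\exp(b)$ outcomes, then regret
$$\tilde O\big(\sqrt{N\,b\,n\log M}\big)$$
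is achievable against any $M$ experts and an adaptive adversary (Theorem 3.1). The reason is that the observed cost depends on the point of the relaxation only through the rounded strategy. Conditioning the estimates on that strategy removes most of their variance.

This bound is nearly tight in two senses. First, take *any* finite strategy set $\mathcal S$ that affinely spans $\mathbb R^N$, any unbiased rounding rule, and all costs whose extension is convex. For $n\ge N$ the optimal regret is $\sqrt{Nn}$, up to a factor $\log|\mathcal S|\log^{3/2}(nN)$ (Theorem 4.2). Up to that factor, the whole class is no harder than its affine members.

Second, the factor $\sqrt{b\log M}$ is necessary in general (Theorem 4.3). In particular, convex costs in $\mathbb R^d$ have optimal regret $\tilde\Theta(d\sqrt{n\log M})$ once $d\ge20$, $M\ge(2d)^8$ and $n\ge d^4\ln M$. Linear costs allow $O(\sqrt{dn\log M})$ [6]. The best earlier bound we know for convex costs with experts is $\tilde O(d^2\sqrt{n\log M})$, which follows from the information ratio bound of [17]. The algorithm of [4] competes with fixed strategies.

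Section 5 applies the theorem to continuum-armed bandits. Suppose a Lipschitz cost on $[0,1]^d$ becomes convex when $k$ known coordinates are fixed, or submodular when $k-1$ are fixed. Then the regret is $\tilde O(d^{3/(k+2)}n^{(k+1)/(k+2)})$, whereas applying [4] to the relaxation gives the exponent $(3k+1)/(3k+2)$. For convex slices one could also try combining many convex bandit algorithms as in [1], but that does not address submodular slices. Matching lower bounds then settle the exponent for block-convex costs, for supermodular costs, and for costs that are submodular along the edges of a perfect graph.

The algorithm combines exponential weights [2] with optimistic surrogate costs, an idea of Bubeck, Eldan, and Lee [7]. Our surrogate is a relative of the Gaussian quadratic surrogates of [4, 19]. In place of the focus regions and restarts of [4, 7], we use the outlier removal method of Dunagan and Vempala [9]. The variance bound uses entropy in the manner of [12]. We leave open the running time, which is exponential in $d$ when the experts form a grid, and the exact power of $\log|\mathcal S|$ needed against fixed strategies.

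## 2 Terminology and Conventions

We are given a strategy set $\mathcal S$ and a class $\mathcal F$ of cost functions $\mathcal S\to[0,1]$. There are $n\ge4$ trials and $M\ge2$ experts. In trial $t$, expert $e$ recommends $y_{t,e}\in\mathcal S$, possibly depending on earlier trials. The algorithm sees the recommendations, chooses $u_t\in\mathcal S$, and observes a number $c_t$. We consider two models.

**Random.** All the cost functions $C_t$ equal one unknown member of $\mathcal F$. The feedback $c_t$ is $C_t(u_t)$ plus noise of conditional mean zero and conditional variance at most 1.

**Adversarial.** Each $C_t\in\mathcal F$ may depend on the earlier trials, and $c_t=C_t(u_t)$.

In both models, given the past and $u_t$, the feedback has mean $C_t(u_t)$ and second moment at most 2. The *regret* is
$$R_n=\mathbf E\Big[\max_e\sum_{t=1}^n\big(C_t(u_t)-C_t(y_{t,e})\big)\Big].$$
The *regret against fixed strategies* replaces the experts by all constant sequences in $\mathcal S$. We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for a closed ball. The notations $\tilde O$ and $\tilde\Theta$ hide logarithms of $n$ and of dimensions, but never $\log M$.

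**Definition 2.1.** Let $b\ge1$. An *$(N,b)$-relaxation of $\mathcal F$ with error $\varepsilon$* consists of

- a compact convex set $\mathcal K\subset\mathbb R^N$ and a map $\phi:\mathcal S\to\mathcal K$;
- a finite set $\mathcal X\subseteq\mathcal S$ with $\ln|\mathcal X|\le b$;
- a *rounding rule*, which measurably assigns to each $z\in\mathcal K$ a distribution $\kappa(\cdot\mid z)$ on $\mathcal X$.

We require that for every $C\in\mathcal F$ there is a convex $F:\mathcal K\to[0,1]$ such that, for all $y\in\mathcal S$ and $z\in\mathcal K$,
$$F(\phi(y))\le C(y)+\varepsilon,\qquad \Big|F(z)-\sum_x\kappa(x\mid z)C(x)\Big|\le\varepsilon .$$

The error $\varepsilon$ will be polynomially small. It serves only to make $\mathcal X$ finite.

**Lemma 2.2.** *(i) For $0<\varepsilon<1$, the convex functions from a convex body in $\mathbb R^d$ to $[0,1]$ have a $(d,\,d\ln(3d/\varepsilon^2))$-relaxation with error $\varepsilon$.*

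*(ii) Suppose $\mathcal F_1,\dots,\mathcal F_m$ have $(N,b)$-relaxations with error $\varepsilon$, on disjoint sets $\mathcal S_1,\dots,\mathcal S_m$. Then the functions whose restriction to each $\mathcal S_j$ lies in $\mathcal F_j$ have an $(m(N+1),\,b+\ln m)$-relaxation with error $\varepsilon$.*

*Proof.* (i) By John's theorem we may assume $B(0,1)\subseteq\mathcal S\subseteq B(0,d)$. Take $\mathcal K=\mathcal S$, $\phi(y)=y$ and $F(z)=C((1-\varepsilon)z)$. On $(1-\varepsilon)\mathcal S$ the function $C$ is $(1/\varepsilon)$-Lipschitz. Round $(1-\varepsilon)z$ to the nearest point of an $\varepsilon^2$-net of that set.

(ii) This is the perspective construction [8]. Let $\mathcal K$ consist of the vectors $(\lambda_j,\lambda_jz_j)_{j\le m}$, where $\lambda$ is a probability vector and $z_j\in\mathcal K_j$. Map $y\in\mathcal S_j$ to the point with $\lambda_j=1$ and $z_j=\phi_j(y)$. The function $F=\sum_j\lambda_jF_j(z_j)$ is convex on $\mathcal K$. To round, draw $j$ from $\lambda$ and then round $z_j$. $\square$

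## 3 An algorithm for problems with a convex relaxation

Fix a relaxation. After passing to the affine hull of $\mathcal K$ and changing coordinates, we may assume $B(0,1)\subseteq\mathcal K\subseteq B(0,N)$. Put
$$P=nN,\quad \Lambda=\ln P,\quad \delta=\frac1{n^2N},\quad \rho^2=18N\Lambda,\quad s=\frac1{10\rho\sqrt\Lambda},\quad \eta=\sqrt{\frac{\ln M}{nNb\Lambda^3}} .$$
The algorithm maintains a distribution $p$ on the experts. We describe one trial and omit the index $t$.

Represent expert $e$ by $z_e=(1-3/n)\phi(y_e)$. Its *satellites* are the $2N$ points obtained by changing one coordinate of $z_e$ by $\pm1/n$. Every satellite $v$ of $e$ satisfies
$$B(v,2/n)\subseteq\mathcal K,\qquad F(v)\le C(y_e)+\varepsilon+3/n. \tag{1}$$

We first divide the experts into layers without outliers. For a distribution $q$ on experts and a set $A$, let $\mu_A$ be the $q$-weighted mean of the points $z_e$, $e\in A$, and let
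$$\Gamma_A=\delta I+\sum_{e\in A}q_e(z_e-\mu_A)(z_e-\mu_A)^{\top}.$$
To *trim* $q$, start with $A$ equal to its support. While some $e\in A$ has $(z_e-\mu_A)^\top\Gamma_A^{-1}(z_e-\mu_A)>8N\Lambda$, delete one such $e$ and recompute. Layer $A_j$ is obtained by trimming $p$ conditioned on the experts outside $A_1,\dots,A_{j-1}$. We stop after $J=\lceil\log_2n\rceil$ layers, or when no expert remains. The remaining experts form $A_0$.

Each layer $A$ has its own sampling rule. Let $\nu$ be the law of a uniformly random satellite of an expert drawn from $p(\cdot\mid A)$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\nu$. Draw
$$\xi\sim\mathcal N(0,I_N),\qquad Z=\mu+s\Sigma^{1/2}\xi,\qquad X\sim\kappa(\cdot\mid Z),$$
where $\kappa(\cdot\mid z)$ means $\kappa(\cdot\mid0)$ if $z\notin\mathcal K$. Let $\pi_A$ be the law of $X$.

For a satellite $v$, put $\theta=\Sigma^{-1/2}(v-\mu)$ and $a=\langle\xi,\theta\rangle$, and define
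$$w_v=1+\frac as+\big(a^2-\|\theta\|^2\big)-\big(\|\xi\|^2-N\big)-sa\big(\|\xi\|^2-N-2\big). \tag{2}$$
For $e\in A$, let $W_e(x)$ be the average of $\mathbf E[w_v\mid X=x]$ over the satellites of $e$, with $W_e(x)=0$ if $\pi_A(x)=0$. None of these quantities depends on the current cost function. The complete algorithm appears in Figure 1.

---

ALGORITHM **RELAX**

Set $\omega_e\leftarrow1$ for every expert. In each trial:

1. Let $p\propto\omega$, and form the layers $A_1,A_2,\dots$ and the remainder $A_0$.
2. Draw $u$ from $\pi=p(A_0)\pi_{A_1}+\sum_{j\ge1}p(A_j)\pi_{A_j}$. Play $u$ and observe $c$.
3. Put $h_e=W_e\,\pi_{A_j}/\pi$ for $e\in A_j$ with $j\ge1$, and $h_e=0$ for $e\in A_0$.
4. Put $g_e=\eta\,c\,h_e(u)$ and $\beta_e=2\eta^2\sum_x\pi(x)h_e(x)^2$.
5. Put $m_e=\exp(\beta_e)(1-g_e+g_e^2)$ if $\beta_e\le1$, and $m_e=1$ otherwise. Set $\omega_e\leftarrow m_e\omega_e$.

Figure 1: Algorithm for a bandit problem with a convex relaxation

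---

**Theorem 3.1.** *Suppose $\mathcal F$ has an $(N,b)$-relaxation with error $\varepsilon\le1/(nN)$. Then in either model **RELAX** has regret*
$$O\big(\sqrt{Nbn\log M}\,\log^{3/2}(nN)\big).$$

The proof uses two lemmas.

**Lemma 3.2.** *We have $p(A_0)\le1/n$, and in each layer every satellite has $\|\theta\|\le\rho$.*

*Proof.* A scatter matrix is smallest, in the semidefinite order, when it is centered at the mean. Hence
$$\Gamma_{A\setminus\{e\}}\preceq\Gamma_A-q_e(z_e-\mu_A)(z_e-\mu_A)^\top .$$
So deleting $e$ multiplies $\det\Gamma_A$ by at most $\exp(-8N\Lambda q_e)$. Throughout the process, $\delta I\preceq\Gamma_A\preceq(\delta+N^2)I\preceq P^4\delta I$. The deleted mass is therefore at most $4N\Lambda/(8N\Lambda)=1/2$, and $p(A_0)\le2^{-J}$.

When trimming stops, $\mu=\mu_A$ and $\Sigma=\delta I+(\Gamma_A-\delta I)/q(A)\succeq\Gamma_A\succeq\delta I$. Thus
$$\|\theta\|^2\le2\cdot8N\Lambda+2n^{-2}/\delta\le\rho^2.\qquad\square$$

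**Lemma 3.3.** *There are $\varepsilon_1=O(\Lambda^{3/2}/n)$ and $V=O(Nb\Lambda^2)$ such that, for every layer $A$, every $C\in\mathcal F$, and $X\sim\pi_A$:*

*(a) $\sum_{e\in A}p(e\mid A)\,W_e(X)=1$;*

*(b) $\mathbf E[W_e(X)C(X)]\le C(y_e)+\varepsilon_1$ for every $e\in A$;*

*(c) $\sum_{e\in A}p(e\mid A)\,\mathbf E[W_e(X)^2]\le V$.*

*Proof.* **(a)** For $v\sim\nu$ we have $\mathbf E_v\theta=0$ and $\mathbf E_v\theta\theta^\top=I$. Hence (2) gives $\mathbf E_vw_v=1$ for every $\xi$, which proves (a).

We record two estimates for a fixed satellite. The variable $sa$ is a centered Gaussian with variance at most $1/(100\Lambda)$. Thus $\Pr(|sa|>1)\le2P^{-50}$, and by Cauchy–Schwarz,
$$\mathbf E\big[(sa)^4\,\mathbf 1\{|sa|>1\}\big]\le P^{-24}. \tag{3}$$
Also, the five terms of (2) have second moments
$$1,\qquad \|\theta\|^2/s^2,\qquad 2\|\theta\|^4,\qquad 2N,\qquad s^2\|\theta\|^2(2N+4). \tag{4}$$
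In particular, $(\mathbf Ew_v^2)^{1/2}=O(N\Lambda^{3/2})$.

**(b)** Define $\tilde F(z)=\inf_{z'\in\mathcal K}\{F(z')+n\|z-z'\|\}$ on $\mathbb R^N$. This function is nonnegative, convex and $n$-Lipschitz. It equals $F(z)$ whenever $B(z,1/n)\subseteq\mathcal K$, because the subgradients of $F$ at such a point have norm at most $n$.

Fix a satellite $v$ of $e$. Let $\tau_v=1+sa$, and let $\tau_v^-$ be its negative part. By (3), $\mathbf E(\tau_v^-)^2\le P^{-24}$. Convexity gives, almost surely,
$$0\le D:=\tilde F(v)-\tilde F(Z)-\langle\nabla\tilde F(Z),v-Z\rangle\le2n\|v-Z\|.$$
Since $\mathbf E\|v-Z\|^2\le5N^2$, Cauchy–Schwarz yields $\mathbf E[\tau_vD]\ge-5P^{-11}$.

We evaluate this expectation by Gaussian integration by parts. Write $G(\xi)=\tilde F(Z)$ and $U(\xi)=\tau_v\,(\theta/s-\xi)$. Then $\tau_v\langle\nabla\tilde F(Z),v-Z\rangle=\langle\nabla G,U\rangle$, and
$$\mathbf E\langle\nabla G,U\rangle=\mathbf E\big[G\,(\langle\xi,U\rangle-\operatorname{div}U)\big].$$
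Here $\langle\xi,U\rangle=\tau_v(a/s-\|\xi\|^2)$ and $\operatorname{div}U=\|\theta\|^2-sa-N\tau_v$. Expanding shows that $\tau_v+\langle\xi,U\rangle-\operatorname{div}U=w_v$. Since $\mathbf E\tau_v=1$ and $\tilde F(v)=F(v)$, we obtain
$$\mathbf E[w_v\tilde F(Z)]=F(v)-\mathbf E[\tau_vD]\le F(v)+5P^{-11}. \tag{5}$$

It remains to replace $\tilde F(Z)$ by $\hat C(Z)=\sum_x\kappa(x\mid Z)C(x)$. For $v'\sim\nu$ and every $\xi$, we have $\mathbf E_{v'}\tau_{v'}=1$ and $\mathbf E_{v'}[\tau_{v'}v']=Z$. Put $\psi=\mathbf E_{v'}\tau_{v'}^-$. Separating the positive and negative weights gives $Z=(1+\psi)z_1-\psi z_2$, where $z_1,z_2$ lie in the convex hull of the satellites. Hence $\|Z-z_1\|\le2N\psi$.

If $2P\psi\le1$, then $B(Z,1/n)\subseteq\mathcal K$ by (1), so $|\hat C(Z)-\tilde F(Z)|\le\varepsilon$. Otherwise both numbers lie in $[0,1+2P\psi]\subseteq[0,4P\psi]$. Since $\mathbf E\psi^2\le P^{-24}$, the difference $\hat C(Z)-\tilde F(Z)$ has $L^2$ norm at most $\varepsilon+4P^{-11}\le5/P$. Consequently
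$$\mathbf E[w_vC(X)]=\mathbf E[w_v\hat C(Z)]\le\mathbf E[w_v\tilde F(Z)]+O(N\Lambda^{3/2}/P).$$
Combine this with (5) and (1), and average over the satellites of $e$.

**(c)** By Jensen's inequality it suffices to bound $\mathbf E_v\mathbf E_X(\mathbf E[w_v\mid X])^2$, and we may treat the five terms of (2) separately. By (4), the first, fourth and fifth contribute $O(N)$. The other two require conditioning.

Let $\bar\xi_x=\mathbf E[\xi\mid X=x]$ and $S_x=\mathbf E[\xi\xi^\top\mid X=x]$. Let $D_x$ be the Kullback–Leibler divergence of the conditional law of $\xi$ from $\mathcal N(0,I)$. The density ratio of these laws is at most $1/\pi_A(x)$, so
$$\mathbf ED_X\le\sum_x\pi_A(x)\ln\frac1{\pi_A(x)}\le b .$$
Gaussians maximize entropy for a given covariance, so
$$2D_x\ge\operatorname{tr}S_x-N-\ln\det(S_x-\bar\xi_x\bar\xi_x^\top).$$
The right side is at least $\|\bar\xi_x\|^2$. It is also at least $\sum_i(\lambda_i-1-\ln\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $S_x$. For $\lambda>0$,
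$$\frac{(\lambda-1)^2}{\lambda+1}\le2(\sqrt\lambda-1)^2\le2(\lambda-1-\ln\lambda).$$
With $T_x=(S_x-I)^2(S_x+I)^{-1}$, we conclude that
$$\mathbf E\|\bar\xi_X\|^2\le2b,\qquad \mathbf E\operatorname{tr}T_X\le4b. \tag{6}$$

The second term of (2) therefore contributes $s^{-2}\,\mathbf E_X\mathbf E_v\langle\bar\xi_X,\theta\rangle^2\le2b/s^2$.

The third term has conditional mean $Q-\|\theta\|^2$, where $Q=\theta^\top S_X\theta=\mathbf E[a^2\mid X]$. Note that $\|\theta\|^2\le s^{-2}$. If $Q\le2s^{-2}$, Cauchy–Schwarz gives
$$(Q-\|\theta\|^2)^2\le\big(\theta^\top(S_X+I)\theta\big)\big(\theta^\top T_X\theta\big)\le3s^{-2}\,\theta^\top T_X\theta .$$
By (6), the right side has expectation at most $12b/s^2$. If $Q>2s^{-2}$, then $(Q-\|\theta\|^2)^2\le4(Q-s^{-2})_+^2$. By conditional Jensen and (3), this bound has expectation at most
$$4\,\mathbf E(a^2-s^{-2})_+^2\le4s^{-4}P^{-24}=O(1).$$
Since $s^{-2}=1800N\Lambda^2$, part (c) follows. $\square$

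*Proof of Theorem 3.1.* Consider one trial, and condition on the past, including the current cost function and recommendations. Put $\ell_e=\mathbf E[c\,h_e(u)]$. The two lemmas, together with $\pi_{A_j}/\pi\le1/p(A_j)$, give
$$\ell_e\le C(y_e)+\varepsilon_1,\qquad \sum_ep_e\ell_e\ge\mathbf EC(u)-\frac1n,\qquad \sum_ep_e\beta_e\le2\eta^2JV. \tag{7}$$
Also $\mathbf Eg_e=\eta\ell_e$ and $\mathbf Eg_e^2\le\beta_e$, so $|\eta\ell_e|\le\sqrt{\beta_e}$. We claim that
$$\mathbf E[1/m_e]\le\exp\big(\eta(C(y_e)+\varepsilon_1)\big),\qquad \mathbf Em_e\le1-\eta\ell_e+7\beta_e. \tag{8}$$
If $\beta_e>1$, then $m_e=1$, and (8) holds because $C\ge0$ and $\eta\ell_e\le\beta_e$. Suppose $\beta_e\le1$. The inequality $(1-g+g^2)^{-1}\le1+g+g^2$ gives
$$\mathbf E[1/m_e]\le\exp(-\beta_e)(1+\eta\ell_e+\beta_e)\le\exp(\eta\ell_e).$$
Moreover $\mathbf Em_e\le(1+2\beta_e)(1-\eta\ell_e+\beta_e)$, and the second factor lies in $[0,3]$. This proves (8).

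Let $\Omega$ be the sum of the final weights. Applying $\ln x\le x-1$ in each trial, with (7) and (8), gives
$$\mathbf E\ln\Omega\le\ln M-\eta\,\mathbf E\sum_tC_t(u_t)+\eta+14\eta^2JVn .$$
Put $L_e=\sum_t(C_t(y_{t,e})+\varepsilon_1)$ and $Y=\sum_e\exp(-\eta L_e)/\omega_e$, using the final weights. The first inequality in (8) gives $\mathbf EY\le M$. For every $e$ we have $\ln\Omega\ge\ln\omega_e\ge-\eta L_e-\ln Y$, so
$$\mathbf E\ln\Omega\ge-\eta\,\mathbf E\min_eL_e-\ln M .$$
Comparing the two bounds,
$$R_n\le\frac{2\ln M}\eta+14\eta JVn+1+n\varepsilon_1=O\big(\sqrt{Nbn\ln M}\,\Lambda^{3/2}\big).\qquad\square$$

The two expectations in (6) are also at most $N$ and $2N$, since $\mathbf ES_X=I$ and $T_x\preceq S_x+I$. Hence $b$ may be replaced by $\min(b,N)$ in $\eta$ and in the theorem.

## 4 Lower bounds for problems with a convex relaxation

All our lower bounds use one construction. Given $f:\mathcal S\to[-\frac12,\frac12]$, draw $\zeta_1,\zeta_2,\dots$ independently and uniformly from $[0,1]$, and put
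$$C_t(x)=\zeta_t+\zeta_t(1-\zeta_t)f(x). \tag{9}$$
These functions take values in $[0,1]$ and inherit the shape of $f$. They define an oblivious adversary. They also define an instance of the random model, with mean cost $\frac12+\frac16f$. The following lemma adapts the change-of-measure argument of [2].

**Lemma 4.1.** *Let $l$ be a random index from a finite set. Let $f_0\ge0$ and $f_l=f_0-g_l$ take values in $[-\frac12,\frac12]$, and suppose $\min f_l=f_l(y_l)=-\Delta<0$ for every $l$. Suppose also that $\mathbf E_l\,g_l(x)^2\le\Delta^2/Q$ for every $x$, where $Q\ge2$. If $T\le Q/(1728\Delta^2)$, then every algorithm facing (9) with $f=f_l$ satisfies*
$$\mathbf E\sum_{t=1}^T\big(C_t(u_t)-C_t(y_l)\big)\ge T\Delta/500 .$$

*Proof.* When $f(x)=r$, the feedback has density $((1+r)^2-4rc)^{-1/2}$ at $c\in[0,1]$. This density lies in $[\frac23,2]$, and its derivative in $r$ is at most 12 in absolute value. The Kullback–Leibler divergence between the laws for $r$ and $r'$ is at most their $\chi^2$-divergence, hence at most $216(r-r')^2$.

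By the chain rule, the divergence from the law of the history under $f_0$ to its law under $f_l$ has average at most $216T\Delta^2/Q\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Call a trial *good* if $g_l(u_t)\ge0.9\Delta$. Under $f_0$ the history is independent of $l$, so the expected fraction of good trials is at most $1/(0.81Q)\le0.62$. Under $f_l$, averaged over $l$, it is therefore at most $0.87$. Playing $x$ incurs expected regret $(f_l(x)+\Delta)/6$. This is always nonnegative, and it is at least $\Delta/60$ in a trial that is not good. $\square$

Let $\mathcal S\subset\mathbb R^N$ be finite. Call a rounding rule from $\operatorname{conv}\mathcal S$ to $\mathcal S$ *unbiased* if it fixes the points of $\mathcal S$ and $\sum_x\kappa(x\mid z)x=z$. Let $\mathcal F_\kappa$ consist of all $C:\mathcal S\to[0,1]$ for which $z\mapsto\sum_x\kappa(x\mid z)C(x)$ is convex.

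**Theorem 4.2.** *Let $\mathcal S$ be any finite set that affinely spans $\mathbb R^N$, let $\kappa$ be any unbiased rounding rule, and let $n\ge N\ge1$. In either model, the optimal regret against fixed strategies for $\mathcal F_\kappa$ is $\Omega(\sqrt{Nn})$ and $O(\sqrt{Nn}\,\log|\mathcal S|\log^{3/2}(nN))$, with absolute constants.*

*Proof.* The upper bound is Theorem 3.1 with one expert for each strategy.

For the lower bound, write $\tilde x=(1,x)$ and $Q=N+1$. The Kiefer–Wolfowitz theorem [14] supplies a random $y\in\mathcal S$ such that $H=\mathbf E\tilde y\tilde y^\top$ satisfies $\tilde x^\top H^{-1}\tilde x\le Q$ on $\mathcal S$, with equality on the support of $y$. Take
$$f_0=0,\qquad g_y(x)=\frac\Delta Q\,\tilde x^\top H^{-1}\tilde y,\qquad \Delta^2=\frac Q{1728n}.$$
Then $|g_y|\le\Delta=g_y(y)$ and $\mathbf E_y\,g_y(x)^2\le\Delta^2/Q$. The costs (9) are affine, so they belong to $\mathcal F_\kappa$. Apply Lemma 4.1. $\square$

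Next we show that the factor $\sqrt{b\log M}$ is needed. Let $\mathcal S$ consist of $m$ disjoint copies of the unit ball in $\mathbb R^d$, and let the costs be convex on each copy. Lemma 2.2 gives a relaxation with $N=m(d+1)$ and $b=\tilde O(d)$. The hard functions are dented paraboloids, of the kind used in [5] to bound the information ratio from below. The division into phases is as in [22].

**Theorem 4.3.** *Suppose $md^2\ge400$, $M\ge m(2d)^8$ and $n\ge md^4\ln M$. In the adversarial model, the optimal regret for this problem with $M$ experts is $\tilde O(d\sqrt{mn\log M})$ and*
$$\Omega\Big(d\sqrt{mn\log M/\log(2md)}\Big).$$
*The lower bound holds for an oblivious adversary.*

*Proof.* The upper bound is Theorem 3.1. For a unit vector $y$, put $r=\sqrt{1+1/d}$ and
$$\gamma_y(x)=(r-\|x-y\|)_+^2 .$$
The function $\|x\|^2-\gamma_y(x)$ is convex, because it is the supremum of $2\langle x,z\rangle-\|z\|^2$ over all $z$ with $\|z-y\|\ge r$. Its minimum is $-1/d$, attained at $y$. Indeed, if $\sigma=\|x-y\|\le r$, its value is at least $(1-\sigma)^2-(r-\sigma)^2\ge1-r^2$.

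Draw $y\in\{\pm d^{-1/2}\}^d$ with 8-wise independent uniform coordinates. Polynomials of degree at most 7 over a field of characteristic 2 provide such a sample space, of size at most $(2d)^8$. Write $x=\|x\|\hat x$ with $\hat x$ a unit vector, and put $S=\sqrt d\,\langle\hat x,y\rangle$. Since $r\ge1$,
$$(r-\|x-y\|)_+\le(r^2-\|x-y\|^2)_+=\big(\tfrac1d+2\langle x,y\rangle-\|x\|^2\big)_+\le\frac{1+S^2}d .$$
The even moments of $S$ up to order 8 are at most the standard Gaussian ones. Hence $\mathbf E_y\gamma_y(x)^2\le188/d^4$ for every $x$.

Let $l$ specify a uniformly random copy of the ball and a point $y$ of the sample space. The number of choices is $L\le m(2d)^8$. Put $f_0=\lambda\|x\|^2$ on every copy. Let $g_l$ equal $\lambda\gamma_y$ on the chosen copy and zero elsewhere. Set
$$H=\Big\lfloor\frac{\ln M}{\ln L}\Big\rfloor,\qquad T=\Big\lfloor\frac nH\Big\rfloor,\qquad Q=\frac{md^2}{188},\qquad \Delta^2=\frac Q{1728T},\qquad \lambda=d\Delta .$$
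The hypotheses give $H\ge1$, $Q\ge2$ and $T\ge md^4$. Thus $\lambda\le\frac12$, and Lemma 4.1 applies.

Run $H$ phases of length $T$, with an independent index $l$ in each, and use zero costs in any remaining trials. Create one expert for each of the $L^H\le M$ sequences of indices, recommending the corresponding minimizer in each phase. One of these experts is correct in every phase. Applying Lemma 4.1 to each phase, conditionally on the earlier phases, gives regret at least $HT\Delta/500=\Omega(d\sqrt{mnH})$. $\square$

The case $m=1$ is the ordinary convex bandit problem with expert advice.

## 5 Nonconvex continuum-armed bandits

From now on $\mathcal S=[0,1]^d$, and regret is measured against fixed strategies. We assume
$$|C(x)-C(x')|\le\|x-x'\|_\infty^\alpha \tag{10}$$
for a known $\alpha\in(0,1]$, and constants may depend on $\alpha$. A function is *submodular* if $C(x\vee x')+C(x\wedge x')\le C(x)+C(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is *supermodular* if the reverse inequality holds.

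One observation produces the remaining relaxations. Let $\phi$ be a continuous feature map on a compact strategy set. Suppose that for each $z$ in the convex hull of its image, a single distribution $\mu_z$ minimizes $\mathbf E_\mu C$ subject to $\mathbf E_\mu\phi=z$, simultaneously for all $C\in\mathcal F$. Then $F(z)=\mathbf E_{\mu_z}C$ is convex, since a mixture of feasible distributions is feasible for the corresponding mixture of constraints. Comparison with a point mass gives $F(\phi(y))\le C(y)$. So sampling from $\mu_z$ is a rounding rule.

For example, on a grid with $K$ values in each coordinate, let $\phi$ list the indicators $\mathbf 1\{x_i\ge a\}$ for every value $a$ except the smallest. Then $z$ specifies the marginal distributions. Among all distributions with given marginals, the expectation of every submodular function is minimized by applying the marginal quantile functions to one common uniform variable [3, 23]. This gives a relaxation of dimension $d(K-1)$ with no error.

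**Theorem 5.1.** *Assume (10). Suppose either that there is a known set of $k\ge0$ coordinates such that fixing them makes every cost convex, or that there is a known set of $k-1\ge0$ coordinates such that fixing them makes every cost submodular. In either model, one can achieve regret*
$$\tilde O\Big(d^{\frac{3\alpha}{k+2\alpha}}\;n^{\frac{k+\alpha}{k+2\alpha}}\Big).$$
*For $1\le k\le d$, the exponent of $n$ is optimal.*

*Proof.* We may assume $n\ge d^3$, since otherwise the bound exceeds $n$. Put $K=\lfloor(n/d^3)^{1/(k+2\alpha)}\rfloor$, and use as grid values the midpoints of $K$ equal intervals.

In the convex case, restrict the $k$ special coordinates to the grid and apply both parts of Lemma 2.2 to the $K^k$ slices. Let the experts form an $n^{-1/\alpha}$-net of these slices in the sup norm. In the submodular case, restrict all coordinates to the grid and apply Lemma 2.2(ii) to the $K^{k-1}$ slices. Let the experts be the grid points.

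In both cases $N\le(d+1)K^k$, and $b$ and $\log M$ are $\tilde O(d)$. By Theorem 3.1, the regret is at most
$$\tilde O\big(d^{3/2}\sqrt{K^kn}\big)+n(2K)^{-\alpha}+1,$$
which is the stated bound.

For the lower bound, both classes contain every function satisfying (10) that depends on $k$ suitable coordinates only. On those coordinates take $f_0=0$ and $\Theta(h^{-k})$ disjointly supported functions $g_l(x)=(h^\alpha-\|x-y_l\|_\infty^\alpha)_+$. Apply Lemma 4.1 with $h$ a small multiple of $n^{-1/(k+2\alpha)}$. $\square$

Theorem 5.1 uses only one block of structured variables, and one might expect several blocks to help further. For the following classes they do not. Here $\omega(G)$ and $\chi(G)$ are the clique number and chromatic number of a graph $G$. They coincide when $G$ is perfect.

**Theorem 5.2.** *Fix $d$ and let $\alpha=1$. For each class below, in either model, the optimal regret is $\tilde\Theta(n^{(k+1)/(k+2)})$, with constants depending on the class.*

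*(a) Costs that are convex in each of a given family of blocks of coordinates, when the other coordinates are fixed. The blocks may overlap, the largest has size $r<d$, and $k=d-r$.*

*(b) Costs that are submodular in $(x_i,x_j)$ for each edge $ij$ of a given graph $G$ on the coordinates, where $\chi(G)=\omega(G)$. Here $k=d-\omega(G)+1$.*

*(c) Supermodular costs, where $d\ge2$. Here $k=d-1$.*

*Proof.* The upper bounds follow from Theorem 5.1. In (a), fix the coordinates outside a largest block. In (b), fix those outside a largest clique, and recall that submodularity in every pair of variables implies submodularity on a box [24]. In (c), fix all but two coordinates and reverse one of those two.

For the lower bounds, note that a smooth function has the required shape when all its Hessians lie in a certain convex cone $\mathcal C$. In (a), $\mathcal C$ requires the principal submatrices on the blocks to be positive semidefinite. In (b) and (c), it prescribes the signs of certain entries. We first find vectors $a_i$ spanning a space of dimension $d-k$, such that each $a_ia_i^\top$ lies in $\mathcal C$ and $A=\sum_ia_ia_i^\top$ lies in its interior.

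- In (a), take the rows of an $r\times d$ Vandermonde matrix with distinct nodes. Any $r$ of its columns are linearly independent.
- In (b), color $G$ properly with $\chi(G)$ colors. Take all differences between the indicator vectors of two color classes.
- In (c), take the all-ones vector.

Rescale so that $\|a_i\|\le1$. Let $x_0$ be the center of the cube, and put
$$f_0(x)=\sum_i\Big(\sqrt{h^2+\langle a_i,x-x_0\rangle^2}-h\Big).$$
This function is nonnegative and vanishes on a $k$-dimensional affine space $E$ through $x_0$. Its Hessian is a nonnegative combination of the matrices $a_ia_i^\top$. Within distance $h$ of $E$, every coefficient is at least $1/(3h)$.

Let $\Phi$ be a smooth function supported in the unit ball, with $0\le\Phi\le\Phi(0)=1$. Choose $\Theta(h^{-k})$ points $y_l\in E$ whose $h$-balls are disjoint and lie in the cube. Put $g_l(x)=\lambda h\,\Phi((x-y_l)/h)$. On the support of $g_l$,
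$$\nabla^2(f_0-g_l)\in\frac1{3h}\big(A-3\lambda\nabla^2\Phi\big)+\mathcal C .$$
For a small enough constant $\lambda$, independent of $h$, this set is contained in $\mathcal C$. So $f_0-g_l$ has the required shape everywhere.

The values and gradients of these functions are bounded independently of $h$. After multiplication by a constant, they therefore satisfy (10) and take values in $[-\frac12,\frac12]$. Lemma 4.1 applies with $\Delta=\Theta(h)$ and $Q=\Theta(h^{-k})$. Taking $h$ to be a small multiple of $n^{-1/(k+2)}$ gives regret $\Omega(nh)$. $\square$

Finally, we return to one parameter. A sign condition on any even derivative reduces the exponent of [15] to $1/2$, although the costs may have many local minima and their derivatives need not be uniformly bounded.

**Theorem 5.3.** *Let $d=1$, assume (10), and let $r\ge2$ be a known even integer. If every cost function has a continuous, nonnegative $r$-th derivative, then in either model one can achieve regret $\tilde O(\sqrt{rn})$.*

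*Proof.* Let $\phi(x)=(x,x^2,\dots,x^{r-1})$. We use the classical extremal property of Gaussian quadrature [13]. Every moment vector $z$ of a distribution on $[0,1]$ is represented by a distribution $\mu_z$ on $[0,1]$ with at most $r/2$ atoms. This distribution is unique by the Vandermonde determinant, and hence depends continuously on $z$ by compactness.

Choose $r/2$ distinct nodes $x_i$ that include the atoms of $\mu_z$. Let $H$ be the polynomial of degree less than $r$ that agrees with $C$ to first order at these nodes. For each $x$, the Hermite remainder formula supplies a point $x'\in[0,1]$ with
$$C(x)-H(x)=\frac{C^{(r)}(x')}{r!}\prod_i(x-x_i)^2\ge0 .$$
So every distribution $\mu$ with moments $z$ satisfies $\mathbf E_\mu C\ge\mathbf E_\mu H=\mathbf E_{\mu_z}H=\mathbf E_{\mu_z}C$.

Round by sampling from $\mu_z$ and moving to the nearest point of a grid of mesh $(nr)^{-1/\alpha}$. This gives an $(r-1,\,O(\log(nr)))$-relaxation with error at most $1/(nr)$. Apply Theorem 3.1 with the grid points as experts. $\square$
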